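# TransportPath: Approximate Best Subsets from One Dense Model, for Smooth Strongly Log-Concave Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, greedy selection approximates the best subset of features within a factor set by the conditioning of the design. For nonlinear models this argument fails, because features can be useless alone and decisive together. We prove a guarantee of the same form for arbitrary nonlinear models with dependent features. Our algorithm needs one dense predictor, used as a black box, and a sampler for the conditional laws of the $d$ features. Their negative log-density must have Hessian between $\Sigma^{-1}$ and $LI$, with $\Sigma_{jj}\le 1$. In polynomial time the algorithm returns a nested path of feature sets. For every $k$, a random choice between two consecutive sets has expected size $k$. Up to an additive $\varepsilon$, its expected risk reduction is at least $1-e^{-1/\kappa}$ times that of the best function of any $k$ features, where $\kappa=L\min\{\|\Sigma\|,2\log^2(ed)\}$. The result holds for cross-entropy, and for squared error with bounded responses. It assumes no sparsity, smoothness or hierarchy of the predictor. The proof uses triangular transport maps to bound the information in every feature set by an additive score.

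## 1. Introduction

### 1.1 Background

Suppose that a laboratory has trained an accurate classifier on a large panel of assays and now wants a cheaper panel. The assays are correlated, and the classifier may combine them in complicated ways. *Can we find a small panel that is provably comparable to the best one? Can we do so for all budgets without retraining?*

Lemhadri, Ruan, Abraham and Tibshirani (2021) pose this as a non-parametric problem: minimize the risk jointly over a set of features and a function of those features. Their method, LassoNet, fits a dense network and prunes it along a regularization path. They observe that this works much better than growing a sparse network, and that the dense fit accounts for most of the cost. They prove that their proximal step is exact, but give no comparison with the best subset.

These observations suggest a general statement: once a dense model has been learned, nonlinear feature selection should be tractable. We prove such a statement for well-conditioned log-concave features. It applies to any dense model. It uses a new selection algorithm, and is not an analysis of LassoNet's training rule.

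Section 2 defines the problem. Section 3 gives the main theorem and the algorithm, and Section 4 analyzes its steps. Section 5 contains examples that delimit the result, and Section 6 treats regression and unsupervised selection. The Appendix contains the proofs.

### 1.2 Related Works

Earlier guarantees can be grouped by what they restrict.

- **The model.** For linear regression with standardized features, Das and Kempe (2011) show that forward selection attains a fraction $1-e^{-\gamma}$ of the best $R^2$, where $\gamma$ is at least the smallest sparse eigenvalue of the design. Elenberg et al. (2018) extend this to objectives with restricted strong concavity and smoothness, including generalized linear models. Both bound the gain of a set by the gains of its members, which is impossible for a pure interaction.
- **The interactions.** Mutual information is a standard selection criterion, usually optimized through low-order surrogates (Brown et al., 2012). It is submodular when the features are independent given the label (Krause and Guestrin, 2005). The selection guarantee of Azadkia and Chatterjee (2021) assumes that every insufficient set can be improved by one feature. Ruan, Liu and Jordan (2025) recover main effects at stationary points of a kernel objective under independence assumptions, and recover an interacting feature once its partners are active.
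- **The dependence.** For arbitrary functions of uniform independent bits, Blais et al. (2018) obtain a bicriteria tolerant junta tester by submodular minimization. This is the closest precedent for our result. De, Mossel and Neeman (2019) and Iyer, Tal and Whitmeyer (2021) obtain additive guarantees by Fourier analysis. These testers use a number of queries that does not grow with $d$, but they rely on independence.

For correlated Gaussian inputs, Zahm et al. (2020) bound the error of dimension reduction using gradients. Such bounds can be arbitrarily loose for oscillating functions. To our knowledge, no earlier polynomial-time method approximates the best subset for both arbitrary predictors and dependent features.

Some restriction on the design is needed even for linear models (Foster, Karloff and Thaler, 2015). Under a small-set expansion hypothesis, the sparsity overhead in least squares must be essentially linear in the restricted condition number (Lin, Mirrokni and Woodruff, 2026).

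Our tools have the following sources. The entropy identity for triangular maps comes from proofs of transport inequalities (Talagrand, 1996; Bogachev, Kolesnikov and Medvedev, 2005). Ascolani, Lavenant and Zanella (2024) applied such maps to a subset of the coordinates in order to analyze the Gibbs sampler. Balancing scores over orderings is a method for densest-subgraph problems (Chekuri, Quanrud and Torres, 2022). Our ordering rule adapts the barrier method of Batson, Spielman and Srivastava (2012). The final greedy recursion is that of Nemhauser, Wolsey and Fisher (1978).

### 1.3 Proposed Method

Put the features in some order. Then transform their distribution, one coordinate at a time, into their distribution given the label, and score each coordinate by how much it is moved and stretched. We show that the information in any set of features is at most its total score. For prefixes of the order, a reverse inequality holds up to the condition number.

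By repeatedly reordering the features, we find a block whose information per feature is within a factor $\kappa$ of the maximum. We add this block to the selected set and repeat. The procedure is called *TransportPath*. Its sets grow, but every step consults the dense model.

## 2. Problem Formulation

**Features.** Call a distribution *$(\Sigma,L)$-regular* if it has density $e^{-U}$, with $U\in C^2$ and

$$\Sigma^{-1}\preceq\nabla^2U(x)\preceq LI\quad\text{for all }x,\qquad \Sigma\succ0,\quad \Sigma_{jj}\le1. \tag{1}$$

We assume that $X\sim\mu$ on $\mathbb R^d$ is $(\Sigma,L)$-regular, and define

$$\kappa=L\,\min\{\|\Sigma\|,\;2\log^2(ed)\}.$$

Here $\|\cdot\|$ is the operator norm and logarithms are natural. Condition (1) implies $L\ge1$, $L\|\Sigma\|\ge1$ and $\kappa\ge1$.

For standardized Gaussian features, $L=1/\lambda_{\min}(\Sigma)$, so $\kappa$ is at most the condition number. The second term in the minimum allows strong common factors. For instance, if each standardized Gaussian feature includes independent noise of variance $\sigma^2$, then $\kappa\le2\sigma^{-2}\log^2(ed)$, whatever the remaining correlations are.

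**Risk.** The dense model is an arbitrary Borel function of one of two types.

- In classification it gives probabilities $q(y\mid x)$ for $C\ge2$ classes. With $Y\sim q(\cdot\mid X)$, let $R(S)=H(Y\mid X_S)$.
- In regression it is a map $f:\mathbb R^d\to[-1,1]^p$. Let $R(S)=p^{-1}\mathbb E|f(X)-\mathbb E[f(X)\mid X_S]|^2$.

In each case $R(S)$ is the least risk of *any* function of $X_S$, and it is nonincreasing in $S$. Section 3.3 passes from the model's risk to the risk on the true data.

Invertible changes of individual coordinates do not affect $R$. It therefore suffices that (1) hold after known changes of this kind, as in Gaussian copula models. Independent features with any known marginals are covered with $\kappa=1$: write each as a function of its own standard Gaussian.

**Access.** The algorithm knows $L$ and $\Sigma$. It can evaluate the dense model, and it can sample $X$ given $X_T=x_T$ for any $T$ and $x_T$. Knowledge of the feature distribution is the model-X assumption of Candès et al. (2018). For Gaussian features the sampler is elementary linear algebra. Running time counts these calls and operations on real numbers.

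## 3. Our proposal: TransportPath

### 3.1 Background and notation

We use the following notation.

- $T\subseteq[d]$ is the set selected so far, $A=[d]\setminus T$, and $n=|A|$.
- $V(B)=R(T)-R(T\cup B)$ is the gain of a block $B\subseteq A$.
- Given an ordering of $A$, we number its elements $1,\dots,n$ and call $B_m=\{1,\dots,m\}$ a prefix.
- $\Sigma_B$ is a principal submatrix, and $\Sigma_B^{-1}$ is its inverse.
- $\varphi(s)=s-1-\log s\ge0$, and $\log_+s=\max\{\log s,0\}$.
- For a path $\emptyset=T_0\subsetneq\dots\subsetneq T_r=[d]$, the function $\bar R(t)$ linearly interpolates the points $(|T_i|,R(T_i))$. It equals $R([d])$ for $t\ge d$.

For $t\le d$, $\bar R(t)$ is the expected risk of a random choice between two consecutive sets that has expected size $t$.

Let $\pi$ and $\nu$ have positive densities on $\mathbb R^n$, with one-dimensional conditional densities $\pi_j(\cdot\mid x_{<j})$ and $\nu_j(\cdot\mid z_{<j})$. The *Knothe–Rosenblatt map* $G$ (Rosenblatt, 1952; Knothe, 1957) is defined recursively: $G_j(x)$ has the same quantile level under $\nu_j(\cdot\mid G_{<j}(x))$ as $x_j$ has under $\pi_j(\cdot\mid x_{<j})$. This map sends $\pi$ to $\nu$. The derivative of $G_j$ in $x_j$ is, almost everywhere,

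$$g_j(x)=\frac{\pi_j(x_j\mid x_{<j})}{\nu_j(G_j(x)\mid G_{<j}(x))}. \tag{2}$$

### 3.2 Formulation

**Theorem 1.** *Assume (1) and the access described in Section 2, and let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm that returns a path $\emptyset=T_0\subsetneq\dots\subsetneq T_r=[d]$ in expected time polynomial in $d$, $L$, $C$ (or $p$), $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, the following hold for every nonempty $S\subseteq[d]$. Write $k=|S|$, $\Delta=R(\emptyset)-R(S)$ and $D=R(\emptyset)-R([d])$.*

*(a) For every budget $t\ge0$,*
$$\bar R(t)\le R(S)+e^{-t/(\kappa k)}\Delta+\varepsilon .$$

*(b) For every penalty $\lambda>0$,*
$$\min_i\{R(T_i)+\lambda|T_i|\}\le R(S)+\lambda\kappa k\Big(1+\log_+\frac{\Delta}{\lambda\kappa k}\Big)+\varepsilon .$$

*(c) For every $\eta>0$, some $T_i$ satisfies*
$$R(T_i)\le R(S)+\eta+\varepsilon\qquad\text{and}\qquad|T_i|\le\kappa kD/\eta .$$

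Taking $t=k$ in (a) gives the fraction $1-e^{-1/\kappa}$. The set $S$ need not be sufficient for prediction, and $R(S)$ appears with coefficient one. The running time depends neither on $k$ nor on the order of the interactions.

We describe the algorithm for classification with $q\ge\tau>0$. The other cases reduce to this one.

Fix $T$ and an ordering of $A$. Draw $(X_T,Y)$. Let $\pi$ be the law of $X_A$ given $X_T$, and let $\nu$ be its law given $(X_T,Y)$. Let $G$ be the Knothe–Rosenblatt map from $\pi$ to $\nu$. Draw $Z\sim\pi$ and put $c=G(Z)-Z$. The **transport score** of feature $j$ is

$$w_j=\mathbb E\Big[\frac L2\,c_j^2+\varphi(g_j(Z))\Big], \tag{3}$$

where the expectation is over $X_T$, $Y$ and $Z$.

**Proposition 2.** *Assume (1) and $q\ge\tau>0$. For every ordering of $A$,*

$$V(S)\le\sum_{j\in S}w_j\qquad\text{for every }S\subseteq A, \tag{4}$$

$$V(B)\ge\mathbb E\Big[\frac12c_B^\top\Sigma_B^{-1}c_B+\sum_{j\in B}\varphi(g_j(Z))\Big]\qquad\text{for every prefix }B. \tag{5}$$

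*Moreover, $0\le w_j\le L\log C$.*

In particular, $\sum_{j\in B}w_j\le L\|\Sigma\|\,V(B)$ on prefixes. A supermodular function has, for every ordering, an additive upper bound that is exact on prefixes (Edmonds, 1970). With dependent features $V$ is in general neither supermodular nor submodular, but Proposition 2 shows that it keeps this property up to the condition number.

> **Algorithm 1: TransportPath**
>
> 1. Set $\zeta=\varepsilon/(5\kappa d)$, $W=L\log C$, $\alpha=\zeta/W^2$, $M=\lceil2W^2\log(ed)/\zeta^2\rceil$ and $T=\emptyset$.
> 2. While $T\ne[d]$:
>    1. Let $\theta$ be the uniform probability vector on $A$.
>    2. Repeat $M$ times:
>       - Order $A$ by Algorithm 2, using $\theta$.
>       - Compute estimates $\hat w_j\in[0,W]$ of all scores and $\hat V(B_m)$ of all prefix gains, each to accuracy $\zeta$.
>       - Multiply each $\theta_j$ by $e^{\alpha\hat w_j}$ and renormalize.
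>    3. Among the prefixes of these $M$ orderings, choose $B$ maximizing $\hat V(B)/|B|$.
>    4. Replace $T$ by $T\cup B$ and append it to the path.

### 3.3 Using a fitted model

Errors in the dense model and in the feature distribution enter the guarantee with no factor depending on $d$.

**Corollary 3.** *Let the true data have law $P^*$, with responses in $[-1,1]^p$ in the regression case. Let $R^*(S)$ be the least risk under $P^*$ of a function of $X_S$. Suppose that the dense model has risk $R^*([d])+\mathcal E$ and that the algorithm uses a distribution $\mu$ satisfying (1). Put $\rho=\mathrm{TV}(P_X^*,\mu)+\sqrt{\mathcal E}$. Then Theorem 1(a)–(c) hold for $R^*$ with $\varepsilon+4\omega$ in place of $\varepsilon$. Here $\omega=\rho\log C+2\sqrt\rho$ in classification, and $\omega=4\rho$ in regression.*

For Gaussian features, $\mu$ can be fitted from polynomially many unlabeled observations. The labels are then used only to train the dense model.

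## 4. Optimization

### 4.1 Ordering the features

Given weights $\theta$, we need an ordering for which a large value of $\sum_j\theta_jw_j$ forces some prefix to be informative. Sorting by $\theta$ loses a factor $\|\Sigma\|$, because a shift of one common factor moves many coordinates. The second rule below limits this loss by listing early the features that reveal such factors.

> **Algorithm 2: Ordering rule**
>
> 1. If $\|\Sigma\|\le2\log^2(ed)$, return $A$ sorted by decreasing $\theta_j$.
> 2. Otherwise set $\Theta=\operatorname{diag}(\theta)$ and $K=\Theta^{1/2}\Sigma_A\Theta^{1/2}$. For $m=0,\dots,n-1$:
>    - Let $E_m$ be the set of features not yet listed, and let $\Lambda_m=\big((K^{-1})_{E_m}-\tfrac m2I\big)^{-1}$.
>    - List next a feature $j\in E_m$ that maximizes $(\Lambda_m^2)_{jj}/(\Lambda_m)_{jj}$.

**Lemma 4.** *Assume (1) and $q\ge\tau>0$. For every probability vector $\theta$ with positive entries, Algorithm 2 is well defined. The scores of its ordering satisfy*
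$$\sum_{j\in A}\theta_jw_j\le\kappa\max_{1\le m\le n}\frac{V(B_m)}{m}.$$

### 4.2 Finding a block

By (4), an informative set has a large total score under every ordering. Multiplicative weights therefore reach some $\theta$ for which $\sum_j\theta_jw_j$ is large, and Lemma 4 turns this into a good block.

**Lemma 5.** *Assume (1) and $q\ge\tau>0$. If all estimates are accurate to $\zeta$, the block $B$ chosen by Algorithm 1 satisfies, for every nonempty $S\subseteq[d]$,*
$$\frac{R(T)-R(T\cup B)}{|B|}\ge\frac{R(T)-R(S)}{\kappa|S|}-5\zeta .$$

### 4.3 Computational Complexity

We approximate the transport map by matching the ranks of conditional samples. The error at one coordinate changes all later conditional laws, so it could in principle grow exponentially with $d$. The entropy identity behind Proposition 2 also rules this out.

**Lemma 6.** *Assume (1), $q\ge\tau>0$ and the access of Section 2. For any $T$ and any ordering, each $w_j$ and each $V(B)$ can be estimated to accuracy $\zeta$, with failure probability $\delta'$, in expected time polynomial in $d,L,C,1/\tau,1/\zeta$ and $\log(1/\delta')$.*

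Algorithm 1 makes at most $2d^2M$ such estimates. It never differentiates or refits the dense model.

## 5. Examples

Three examples show why simpler approaches do not give Theorem 1. In each, $X\sim N(0,I)$, so $\kappa=1$. Write $\chi_S(x)=\prod_{j\in S}\operatorname{sign}(x_j)$.

**Sparse fits are not enough.** Let $Y=\chi_S(X)$, where $S$ is a uniformly random set of size $k$. Suppose that a procedure adaptively inspects $N$ sets $T$ of size at most $m$, and receives the exact law of $(X_T,Y)$ for each. It then outputs a set of size at most $m$. This set carries information about $Y$ with probability at most $(N+1)(m/d)^k$.

Indeed, $Y$ is a fair coin independent of $X_T$ unless $T\supseteq S$. Fix the procedure's randomness and always give it this answer. The resulting $N+1$ sets do not depend on $S$, and each contains $S$ with probability at most $(m/d)^k$. If none contains $S$, this run is the true run.

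Given the dense model, Theorem 1(c) with $\eta=\frac12\log2$ and $\varepsilon=0.1$ finds a superset of $S$ of size at most $2k$.

**Backward elimination is not enough.** Let $f=(2\chi_S+3\chi_{S^c})/5$, with $1\le k<d/2$. Removing a feature of $S$ from the full set costs $4/25$, and removing any other feature costs $9/25$. Backward elimination therefore first removes a feature of $S$. Every later set with fewer than $d-k$ features explains nothing, whereas $S$ explains $4/13$ of the variance.

**The budget cannot be made exact.** For a graph with edge set $E$, let $f=|E|^{-1}\sum_{e\in E}\chi_e$. Then $R(\emptyset)-R(S)$ is $|E|^{-2}$ times the number of edges inside $S$. A constant-factor guarantee with sets of size at most $k$ and time polynomial in $1/\varepsilon$ would therefore approximate densest $k$-subgraph within a constant. This is impossible under the randomized exponential time hypothesis (Manurangsi, 2017).

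## 6. Extension to Regression and Unsupervised Feature Selection

Given $f:\mathbb R^d\to[-1,1]^p$ and $0<s\le1/2$, define an artificial label $\tilde Y=(l,b)\in[p]\times\{\pm1\}$ by

$$q(l,b\mid x)=\frac{1+b\,s f_l(x)}{2p}\ge\frac1{4p}.$$

Its conditional entropy is

$$H(\tilde Y\mid X_S)=\log(2p)-\frac1p\sum_l\mathbb E\,\psi\big(s\,\mathbb E[f_l\mid X_S]\big),\qquad\psi(u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}.$$

We have $0\le\psi(u)-u^2/2\le u^4/2$ for $|u|\le1$. Hence, for a constant $c_0$ that does not depend on $S$,

$$\Big|\frac2{s^2}H(\tilde Y\mid X_S)-R(S)-c_0\Big|\le s^2. \tag{6}$$

Regression thus reduces to classification.

For unsupervised selection, take $p=d$ and let $f_l$ be the $l$-th feature transformed to lie in $[-1,1]$. Then $R(S)$ is the error of the best nonlinear reconstruction of all transformed features from $X_S$. Theorem 1 applies, and no dense predictor has to be trained.

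## 7. Discussion

For well-conditioned log-concave features with a known distribution, approximate best subset selection reduces in polynomial time to fitting one dense model. This holds for interactions of any order. Inequality (4) also gives a certificate: no set of $k$ features has risk below $R(T)$ minus the sum of the $k$ largest scores.

The theorem does not say that the dense model is easy to learn. The polynomial in Lemma 6 has high degree, and we make no claim about practical speed. For linear models the bound of Das and Kempe remains stronger, since it uses sparse eigenvalues and an exact budget. We do not know whether the factor $\log^2d$ can be removed, or which multimodal or dependent discrete distributions admit a similar theorem.

## Appendix A. Proofs

### A.1 Regular distributions and triangular maps

We use two classical theorems.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
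- If $U_1''\le a$ and $U_2''\ge b>0$, the increasing map from the density $e^{-U_1}$ to the density $e^{-U_2}$ on $\mathbb R$ is $\sqrt{a/b}$-Lipschitz (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form).

Regularity is preserved by conditioning. The law of $X_A$ given the other coordinates is $(\Sigma_A,L)$-regular, because $(\Sigma^{-1})_A\succeq\Sigma_A^{-1}$.

It is also preserved by marginalization. Let $e^{-U_B}$ be the density of $X_B$. Gaussian decay permits differentiation under the integral, which gives
$$\nabla^2U_B=\mathbb E[(\nabla^2U)_B\mid X_B]-\operatorname{Cov}(\nabla_BU\mid X_B)\preceq LI.$$
Since $x^\top\Sigma^{-1}x\ge x_B^\top\Sigma_B^{-1}x_B$, the function $U(x)-\frac12x_B^\top\Sigma_B^{-1}x_B$ is convex. Prékopa's theorem then gives $\nabla^2U_B\succeq\Sigma_B^{-1}$.

Hence every one-dimensional conditional or marginal density $m$ of a regular law is $(1,L)$-regular. By Caffarelli's theorem in both directions,

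$$\text{the increasing map from }N(0,1)\text{ to }m\text{ has derivative in }[L^{-1/2},1]. \tag{7}$$

Let $\pi=e^{-U}$ be regular and let $Z\sim\pi$. Call a Borel map $G$ *admissible* if:

- $G_j$ depends only on $x_{\le j}$;
- $G_j$ is absolutely continuous in $x_j$, with derivative $g_j$ between two positive constants;
- $\mathbb E|G(Z)|^2<\infty$.

Write $G_\#\pi$ for the law of $G(Z)$, and put $\mathcal D_U(z,x)=U(z)-U(x)-\nabla U(x)^\top(z-x)$.

**Lemma 7.** *For regular $\pi$ and admissible $G$,*
$$\mathrm{KL}(G_\#\pi\,\|\,\pi)=\mathbb E\Big[\mathcal D_U(G(Z),Z)+\sum_j\varphi(g_j(Z))\Big].$$

*Proof.* The map $G$ is a bijection. Changing variables one coordinate at a time shows that $G_\#\pi$ has density $e^{-U(x)}/\prod_jg_j(x)$ at $G(x)$. The divergence is therefore
$$\mathbb E\Big[U(G(Z))-U(Z)-\sum_j\log g_j(Z)\Big].$$
Integration by parts in $x_j$ gives
$$\mathbb E[\partial_jU(Z)(G_j(Z)-Z_j)]=\mathbb E[g_j(Z)-1].$$
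The boundary terms vanish, because $G_j$ is Lipschitz in $x_j$ and $\pi$ has Gaussian tails. All terms are integrable, because $\nabla U$ grows at most linearly. Summing over $j$ and combining the two displays proves the identity. ∎

**Lemma 8.** *Let $\pi$ be $(\Sigma,L)$-regular, and let $\nu$ have density proportional to $q\pi$, where $\tau\le q\le1$. The Knothe–Rosenblatt map from $\pi$ to $\nu$ is admissible, and $g_j\in[1/\beta,\beta]$ with $\beta=\sqrt L/\tau^2$.*

*Proof.* Put $q_j(z_{\le j})=\mathbb E_\pi[q\mid Z_{\le j}=z_{\le j}]\in[\tau,1]$. Then

$$\nu_j(z_j\mid z_{<j})=\pi_j(z_j\mid z_{<j})\,\frac{q_j(z_{\le j})}{q_{j-1}(z_{<j})}, \tag{8}$$

and the last factor lies in $[\tau,1/\tau]$. Both conditional densities are locally bounded above and away from zero, so $G_j$ is locally Lipschitz in $x_j$.

Let $z=G(x)$. Let $I_x(u)$ and $I_z(u)$ be the values of $\pi_j(\cdot\mid x_{<j})$ and $\pi_j(\cdot\mid z_{<j})$ at their $u$-quantiles. By (7), $I_x/I_z\in[L^{-1/2},L^{1/2}]$. The function $I_z$ is concave, since its derivative is the derivative of the log-density at the quantile.

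Let $u$ and $v$ be the quantile levels of $z_j$ under $\nu_j(\cdot\mid z_{<j})$ and $\pi_j(\cdot\mid z_{<j})$. By (8), both $u/v$ and $(1-u)/(1-v)$ lie in $[\tau,1/\tau]$. As $I_z$ is concave and nonnegative, $I_z(u)/I_z(v)$ lies in the same interval. By (2),
$$g_j=\frac{I_x(u)}{I_z(u)}\cdot\frac{I_z(u)}{I_z(v)}\cdot\frac{I_z(v)}{\nu_j(z_j\mid z_{<j})}\in[1/\beta,\beta].$$
Finally, $\nu\le\pi/\tau$ has a finite second moment. ∎

### A.2 Proof of Proposition 2

Condition on $(X_T,Y)$. The law $\pi$ is $(\Sigma_A,L)$-regular, and Lemma 8 applies to $\nu$. For every $B\subseteq A$,
$$V(B)=I(Y;X_B\mid X_T)=\mathbb E\,\mathrm{KL}(\nu_B\|\pi_B),$$
where subscripts that are sets denote marginals.

**Proof of (4).** Define $G^S_j=G_j$ for $j\in S$, and $G^S_j(x)=x_j$ otherwise. This map is admissible. Its coordinates in $S$ agree with those of $G$, so the $S$-marginal of $G^S_\#\pi$ is $\nu_S$. Data processing, Lemma 7 and the bound $\mathcal D_U(z,x)\le\frac L2|z-x|^2$ give
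$$\mathrm{KL}(\nu_S\|\pi_S)\le\mathrm{KL}(G^S_\#\pi\|\pi)\le\sum_{j\in S}\mathbb E_Z\Big[\frac L2c_j^2+\varphi(g_j)\Big].$$
Now average over $(X_T,Y)$.

**Proof of (5).** If $B$ is a prefix, then $G_B$ depends only on $x_B$ and is an admissible map from $\pi_B$ to $\nu_B$. The law $\pi_B$ is $(\Sigma_B,L)$-regular. In Lemma 7 for $\pi_B$, the first term is therefore at least $\frac12c_B^\top\Sigma_B^{-1}c_B$. Averaging gives (5).

Finally, Cauchy–Schwarz gives $c_j^2\le\Sigma_{jj}\,c^\top\Sigma_A^{-1}c\le c^\top\Sigma_A^{-1}c$. Taking $B=A$ in (5) yields $w_j\le LV(A)\le L\log C$. ∎

### A.3 Proof of Lemma 4

We will construct $\gamma_1,\dots,\gamma_n\ge0$ such that

$$\sum_mm\gamma_m\le\kappa,\qquad\theta_j\le\sum_{m\ge j}\gamma_m,\qquad L\sum_j\theta_jc_j^2\le\sum_m\gamma_m\,c_{B_m}^\top\Sigma_{B_m}^{-1}c_{B_m}\quad\text{for all }c. \tag{9}$$

Then (3) and (5) give $\sum_j\theta_jw_j\le\sum_m\gamma_mV(B_m)$, and the lemma follows.

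**The sorted order.** Take $\gamma_m=L\|\Sigma\|(\theta_m-\theta_{m+1})$, with $\theta_{n+1}=0$. Then (9) follows from $L\|\Sigma\|\ge1$ and $|c_B|^2\le\|\Sigma\|\,c_B^\top\Sigma_B^{-1}c_B$.

**The second order.** We first show by induction that $\Lambda_m\succ0$ and $\operatorname{tr}\Lambda_m\le1$. This holds for $\Lambda_0=K$.

Write $\Lambda=\Lambda_m$, and let $j$ be the feature chosen. Then
$$\frac{(\Lambda^2)_{jj}}{\Lambda_{jj}}\ge\frac{\operatorname{tr}\Lambda^2}{\operatorname{tr}\Lambda}\ge\operatorname{tr}\Lambda^2 .$$
The Schur complement $\Lambda'=\Lambda-\Lambda e_je_j^\top\Lambda/\Lambda_{jj}$ satisfies $0\preceq\Lambda'\preceq\Lambda$. Hence
$$\operatorname{tr}\Lambda'\le1-\operatorname{tr}\Lambda^2\le1-\operatorname{tr}(\Lambda'^2).$$
Restricted to $E_{m+1}$, the matrix $\Lambda'$ has inverse $(\Lambda^{-1})_{E_{m+1}}$, so $\Lambda_{m+1}=(\Lambda'^{-1}-\frac12I)^{-1}$. Each eigenvalue $s\in(0,1]$ becomes $s/(1-s/2)\le s+s^2$. Thus $\Lambda_{m+1}\succ0$ and $\operatorname{tr}\Lambda_{m+1}\le1$, which completes the induction.

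Since $\Lambda_m\preceq I$, we obtain

$$(K^{-1})_{E_m}\succeq(1+m/2)I. \tag{10}$$

Write the Cholesky decomposition in the chosen order as $K=\sum_iv_iv_i^\top$, where $v_i$ vanishes on $B_{i-1}$. The matrix $K_m=\sum_{i>m}v_iv_i^\top$ is the inverse of $(K^{-1})_{E_m}$, padded with zeros. By (10), $\|K_m\|\le2/(m+2)$. Therefore
$$\sum_{i=1}^ni\,v_iv_i^\top=\sum_{m=0}^{n-1}K_m\preceq2\log(n+1)\,I.$$
Expand $\Theta^{1/2}c=\sum_ib_iv_i$. Triangularity and the last bound give
$$c_{B_m}^\top\Sigma_{B_m}^{-1}c_{B_m}=\sum_{i\le m}b_i^2,\qquad\sum_j\theta_jc_j^2\le2\log(n+1)\sum_i\frac{b_i^2}{i}.$$

Put $\Gamma_i=2L\log(n+1)/i$ for $i\le n$, $\Gamma_{n+1}=0$, and $\gamma_m=\Gamma_m-\Gamma_{m+1}$. The last display proves the third inequality in (9).

For the second, note that $(K^{-1})_{jj}=(\Sigma_A^{-1})_{jj}/\theta_j\le L/\theta_j$. Applying (10) with $m=j-1$ gives $\theta_j\le2L/(j+1)$. This is at most $\Gamma_j$, because $j/(j+1)\le\log(j+1)$.

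For the first, $\sum_mm\gamma_m=\sum_i\Gamma_i\le2L\log^2(en)\le\kappa$. ∎

### A.4 Proof of Lemma 5

If $S\subseteq T$, the right side is negative and the claim is immediate. Otherwise put $S'=S\setminus T$. Then $V(S')\ge\max\{0,R(T)-R(S)\}$ and $|S'|\le|S|$.

Index the $M$ rounds by $s$. For any sequence of gains in $[0,W]^n$, exponential weights satisfy
$$\frac1M\sum_s\langle\theta^s,\hat w^s\rangle\ge\max_j\frac1M\sum_s\hat w_j^s-\frac{\log n}{\alpha M}-\frac{\alpha W^2}8$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The last two terms total at most $\zeta$. Replacing estimates by true scores and using (4) in every round, we get
$$\frac1M\sum_s\langle\theta^s,w^s\rangle\ge\max_j\frac1M\sum_sw_j^s-3\zeta\ge\frac{V(S')}{|S'|}-3\zeta .$$
By Lemma 4, some prefix in some round has gain per feature at least $V(S')/(\kappa|S'|)-3\zeta$. Choosing by estimated gain loses at most a further $2\zeta$. ∎

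### A.5 Proof of Lemma 6

**Gains.** To estimate $R(S)$, draw $(x_S,y)$ from the model. Average $q(y\mid X)$ over $N$ fresh draws of $X$ given $x_S$, and take the negative logarithm. The result lies in $[0,\log(1/\tau)]$ and has bias at most $1/(\tau\sqrt N)$. Repetition and Hoeffding's inequality give the claim for $V(B)$.

**Scores.** Draw $(x_T,y)$ and condition on it. All bounds below are uniform in this pair.

Put $P=dL/\tau\ge2$, and let $N$ be a sample size. Call a random variable $F$ *negligible* if $\mathbb E\min\{|F|,1\}\le P^aN^{-b}$. Call it *moderate* if $\Pr(|F|>t)\le P^at^{-b}$ for all $t\ge1$. In both cases $a,b>0$ are absolute constants. We use three rules, each a bounded number of times.

1. A sum of at most $P$ negligible variables with common constants is negligible.
2. If $F$ is negligible and $F'$ is moderate, then $FF'$ is negligible. Indeed, $\min\{|FF'|,1\}\le\mathbf 1\{|F'|>t\}+t\min\{|F|,1\}$, and we may take $t$ to be a small power of $N$.
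3. If $F$ is negligible and $\mathbb EF^2\le P^{O(1)}$, then $\mathbb E|F|\le P^{O(1)}N^{-\Omega(1)}$. This follows from Cauchy–Schwarz on the event $|F|>1$.

*Step 1: matching ranks.* For $j=1,\dots,n$, draw $N$ points from $\pi_j(\cdot\mid x_{<j})$ and $N$ points from $\nu_j(\cdot\mid z_{<j})$. To obtain a draw of the second kind, sample $X$ given $(x_T,z_{<j})$, accept with probability $q(y\mid X)\ge\tau$, and keep coordinate $j$. Choose a uniform rank in $[N]$, and let $x_j$ and $z_j$ be the points of that rank in the two samples.

Each is a uniformly chosen member of its sample, so $x\sim\pi$ and $z\sim\nu$ exactly.

Let $u_j$ and $u_j'$ be the conditional quantile levels of $x_j$ and $z_j$. Given the rank, they are independent uniform order statistics of that rank. Hence $\mathbb E(u_j-u_j')^2\le1/(2N)$.

Let $\Phi$ be the standard normal distribution function, and put $\xi_j=\Phi^{-1}(u_j)$ and $\xi'_j=\Phi^{-1}(u'_j)$. Each of $\xi$ and $\xi'$ is a standard Gaussian vector. We have
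$$|\xi_j-\xi_j'|\le|u_j-u_j'|\Big(\frac1{\Phi'(\xi_j)}+\frac1{\Phi'(\xi_j')}\Big).$$
The last factor is moderate by the Gaussian tail bound. So $|\xi-\xi'|$ is negligible.

Let $Q$ be the Knothe–Rosenblatt map from $N(0,I)$ to $\pi$. Then $x=Q(\xi)$. The point $\tilde x=Q(\xi')$ has law $\pi$ and satisfies $G(\tilde x)=z$. After averaging also over $(x_T,y)$, the variable
$$F_j=\frac L2(z_j-\tilde x_j)^2+\varphi(g_j(\tilde x))$$
therefore has mean $w_j$.

*Step 2: stability.* Let $s_j=\partial_jQ_j$, which lies in $[L^{-1/2},1]$ by (7). For a fixed vector $h$, consider the map $Q(Q^{-1}(\cdot)+h)$. Its diagonal derivatives are $s_j(\xi+h)/s_j(\xi)\in[L^{-1/2},L^{1/2}]$. Its second moment is $\mathbb E[|Q(\xi)|^2e^{h^\top\xi-|h|^2/2}]$, which is finite by Cauchy–Schwarz. So the map is admissible.

Since $Q$ is a bijection, the image of $\pi$ under this map has divergence $|h|^2/2$ from $\pi$. We have $\varphi(g)\ge(g-1)^2/(2\sqrt L)$ for $0<g\le\sqrt L$. Lemma 7 and $\Sigma_{jj}\le1$ therefore give, for $\Psi=(Q_j,s_j)$,

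$$\mathbb E|\Psi(\xi+h)-\Psi(\xi)|^2\le(1+\sqrt L)|h|^2\le2L|h|^2. \tag{11}$$

The shift $\xi'-\xi$ depends on $\xi$, so (11) does not apply to it directly. Fix $\sigma\in(0,1]$. Given $(\xi,\xi')$, couple two $N(0,\sigma^2I)$ vectors $h,h'$ so that $\xi+h=\xi'+h'$, except with probability at most $\min\{|\xi-\xi'|/\sigma,1\}$. Each of $h$ and $h'$ is, on its own, independent of $(\xi,\xi')$. Applying (11) twice gives
$$\mathbb E\min\{|\Psi(\xi)-\Psi(\xi')|,1\}\le\sigma^{-1}\mathbb E\min\{|\xi-\xi'|,1\}+2\sigma\sqrt{2Ln}.$$
Take $\sigma^2=\mathbb E\min\{|\xi-\xi'|,1\}$. It follows that $x_j-\tilde x_j$ and $s_j(\xi)-s_j(\xi')$ are negligible. Because $\pi_j(x_j\mid x_{<j})=\Phi'(\xi_j)/s_j(\xi)$, the difference
$$\pi_j(x_j\mid x_{<j})-\pi_j(\tilde x_j\mid\tilde x_{<j})$$
is negligible too.

*Step 3: densities.* A $(1,L)$-regular density $m$ with mode $t_0$ satisfies $m(t)\le\sqrt L\,e^{-(t-t_0)^2/2}$ and $|(\log m)'(t)|\le L|t-t_0|$. It is therefore $L^{3/2}$-Lipschitz. Estimate $m(t)$ by the fraction of $N$ fresh draws within $N^{-1/4}$ of $t$, divided by $2N^{-1/4}$. The mean absolute error is at most $(L^{3/2}+1)N^{-1/4}$.

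Write $a_*=\pi_j(\tilde x_j\mid\tilde x_{<j})$ and $b_*=\nu_j(z_j\mid z_{<j})$, so that $g_j(\tilde x)=a_*/b_*$.

Let $\hat a$ be the estimate of $\pi_j(x_j\mid x_{<j})$. By Step 2, $\hat a-a_*$ is negligible.

Obtain $\hat b$ from (8) by estimating $\pi_j(z_j\mid z_{<j})$ in the same way and replacing $q_j$ and $q_{j-1}$ by averages of $N$ draws. These averages lie in $[\tau,1]$, so $\hat b-b_*$ is negligible.

Let $\hat g$ be $\hat a/\hat b$ clipped to $[1/\beta,\beta]$, with $\hat g=1$ if $\hat b=0$. Treating the cases $|\hat b-b_*|\le b_*/2$ and $|\hat b-b_*|>b_*/2$ separately, we find
$$|\hat g-g_j(\tilde x)|\le\frac{2\beta}{b_*}\big(|\hat a-a_*|+|\hat b-b_*|\big).$$
The factor $1/b_*\le\beta/\Phi'(\xi_j')$ is moderate, so this error is negligible. The same holds after applying $\varphi$, which is $\beta$-Lipschitz on $[1/\beta,\beta]$.

*Step 4: averaging.* Output
$$\hat F_j=\frac L2(z_j-x_j)^2+\varphi(\hat g).$$
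By (7), $x_j$ and $\tilde x_j$ have fourth moments at most $3$ about their common median. The fourth moment of $z_j$ about the same point is at most $3/\tau$. Thus $2z_j-x_j-\tilde x_j$ is moderate, and $\hat F_j-F_j$ is negligible. Also, $F_j$ and $\hat F_j$ have second moments at most $P^{O(1)}$.

By Rule 3, a sample size $N$ polynomial in $P/\zeta$ gives $|\mathbb E\hat F_j-w_j|\le\zeta/2$. Take $P^{O(1)}\zeta^{-2}\log(2/\delta')$ independent copies, each with a fresh $(x_T,y)$. Their median of means is within $\zeta$ of $w_j$ with probability at least $1-\delta'$. Clipping it to $[0,W]$ cannot increase the error. ∎

### A.6 Proof of Theorem 1 and Corollary 3

We need two perturbation bounds.

**Lemma 9.** *Let $R$ and $R'$ be nonincreasing set functions whose difference is within $\omega$ of a constant. If a path satisfies (a) and (c) of Theorem 1 for $R'$ with error $\varepsilon'$, then it satisfies (a)–(c) for $R$ with error $\varepsilon'+4\omega$.*

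*Proof.* Statement (a) compares two convex combinations of risks, so its error grows by at most $2\omega$.

For (b), observe that $\min_i\{R(T_i)+\lambda|T_i|\}\le\bar R(t)+\lambda t$ for every $t\ge0$. Apply (a) at $t=\kappa k\log_+(\Delta/(\lambda\kappa k))$.

For (c), the empty set suffices if $\eta\ge D$. Otherwise apply (c) for $R'$ with $\eta+2\omega$. The resulting set has $R(T_i)-R(S)\le\eta+\varepsilon'+4\omega$. Its size is at most $\kappa k(D+2\omega)/(\eta+2\omega)\le\kappa kD/\eta$. ∎

**Lemma 10.** *If the laws of $(X,Y)$ and $(X',Y')$ are within total variation $\rho$, and there are $C$ classes, then for every $S$,*
$$|H(Y\mid X_S)-H(Y'\mid X'_S)|\le\rho\log C+2\sqrt\rho .$$

*Proof.* Couple the pairs so that they differ with probability $t\le\rho$, and let $J$ be the indicator that they agree. Then $H(J)\le2\sqrt t$, and
$$H(Y\mid X_S)\le H(J)+t\log C+(1-t)H(Y'\mid X'_S,J=1).$$
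The last term is at most $H(Y'\mid X_S',J)\le H(Y'\mid X'_S)$. The other direction is symmetric. ∎

**Classification with $q\ge\tau$.** Apply Lemma 6 with $\delta'=\delta/(2d^2M)$, using fresh samples for each estimate. With probability at least $1-\delta$, all estimates are accurate to $\zeta$. We work on this event, which does not depend on $S$.

Write $t_i=|T_i|$ and $\Delta_i=R(T_i)-R(S)$. We claim that
$$\bar R(t)-R(S)\le e^{-t/(\kappa k)}\Delta+5\zeta t\qquad(0\le t\le d).$$
This is true at $t=0$. Suppose it holds at $t_i$, and let $t=t_i+u\le t_{i+1}$. If $\Delta_i\le0$, the left side is nonpositive. Otherwise Lemma 5 gives
$$\bar R(t)-R(S)\le\Delta_i\Big(1-\frac u{\kappa k}\Big)+5\zeta u\le\Delta_ie^{-u/(\kappa k)}+5\zeta u,$$
and the claim at $t_i$ implies the claim at $t$. Since $5\zeta d\le\varepsilon$, this proves (a) for $t\le d$. For $t>d$, we have $\bar R(t)=R([d])\le R(S)$.

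For (c), let $i$ be the first index with $\Delta_i\le\eta+\varepsilon$. It exists because $\Delta_r\le0$. By Lemma 5, each earlier step lowers the risk by at least
$$\frac{\eta+\varepsilon}{\kappa k}-5\zeta\ge\frac\eta{\kappa k}$$
per added feature. The total decrease is at most $D$, so $|T_i|\le\kappa kD/\eta$.

Statement (b) follows from Lemma 9 with $\omega=0$.

**General classification.** Replace $q$ by $(1-s)q+s/C$, where $\sqrt s=\varepsilon/(8\log C+16)$. Then $\tau=s/C$ is inverse polynomial. By Lemma 10, every risk changes by at most $\varepsilon/8$. Run Algorithm 1 at accuracy $\varepsilon/2$ and apply Lemma 9.

**Regression.** Use the label of Section 6 with $s^2=\varepsilon/8$, and run Algorithm 1 at accuracy $s^2\varepsilon/4$. Then (a) and (c) hold for $R'(S)=2H(\tilde Y\mid X_S)/s^2$ with error $\varepsilon/2$. Inequality (6) and Lemma 9 complete the proof of Theorem 1. ∎

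**Proof of Corollary 3.** In classification, $\mathcal E$ is the mean divergence between the true and fitted label probabilities. By the inequalities of Pinsker and Jensen, $P^*$ is within total variation $\rho$ of the model's joint law. Lemmas 10 and 9 give the claim.

In regression, let $f^*$ be the true regression function. Up to a constant, $R^*(S)$ is the infimum of $p^{-1}\mathbb E_{P^*}|f^*(X)-g(X_S)|^2$ over functions $g$ with values in $[-1,1]^p$. For every such $g$, replacing $f^*$ by $f$ changes this quantity by at most $4\sqrt{\mathcal E}$. Replacing $P_X^*$ by $\mu$ then changes it by at most $4\,\mathrm{TV}(P_X^*,\mu)$. Lemma 9 applies with $\omega=4\rho$. ∎
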